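# Least Change in the Long Run: Superlinear Convergence of Statistical Quasi-Newton on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The statistical quasi-Newton (SQN) update of Liu and Vander Wiel minimizes the Frobenius norm of the relative change in the Hessian estimate over one iteration. We solve this problem in every Schatten $p$-norm, $1<p<\infty$, and then follow the solution along an entire run. We assume a strongly convex objective with a Lipschitz Hessian and strong Wolfe line searches with constants $c_1<1/2$ and $c_2$. From any starting point and any positive definite matrix, the relative changes made by SQN are square summable, its estimated step sizes are eventually all accepted, and its iterates converge Q-superlinearly with an explicit global rate. Apart from the explicit rate, the same holds for all positive definite Broyden updates whose parameter $\lambda$ stays in a compact subinterval of $(1-1/c_2,1]$. Here $\lambda=1$ is BFGS and $\lambda=0$ is the nominal SQN value. The threshold is exact: at or below it, a run with unit trial steps can converge only linearly on a quadratic. For safeguarded least-change updates that do not exceed BFGS, superlinear convergence holds when $p\le2$. With unit trial steps and a small safeguard, it can fail for every $p>2$.

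**Key Words:** least-change update, negative Broyden family, superlinear convergence, Wolfe conditions.

## 1 Introduction

Quasi-Newton updates are usually justified by a least-change property: among the matrices that fit the newest curvature information, the update is the closest to the old estimate. Liu and Vander Wiel (2004, 2007) measured this distance relative to the old estimate itself. Their main theorem (Theorem 1 of the 2004 paper) identifies the Frobenius-norm minimizer as a Broyden update with a negative Broyden parameter. The resulting SQN method outperformed BFGS in their experiments.

That theorem concerns a single iteration, and it does not say that the smallest possible change is small. Two questions remain. Do the changes made by SQN die out, so that it converges superlinearly from an arbitrary start? How far can the norm or the Broyden parameter be moved before this property is lost? We show that the first answer is yes for smooth strongly convex functions, and that SQN lies on the boundary in both respects.

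### 1.1 Broyden methods

Let $f$ be twice continuously differentiable on $\mathbb R^n$, $n\ge2$, with gradient $g$ and Hessian $G$. A prime denotes a transpose.

**Assumption A.** The set $\{x:f(x)\le f(x_0)\}$ is convex, and on it
$$\mu I\le G(x)\le LI,\qquad \|G(x)-G_*\|\le M\|x-x_*\|,$$
where $\mu>0$, $x_*$ is the minimizer and $G_*=G(x_*)$.

Fix $0<c_1<1/2$ and $c_1<c_2<1$.

**Generic algorithm:** Choose $x_0$ and $B_0>0$, and repeat the following steps for $k=0,1,\dots$, writing $g_k=g(x_k)$.

**M-Step.** Set $\delta_k=-s_kB_k^{-1}g_k$ and $x_{k+1}=x_k+\delta_k$, where $s_k>0$ satisfies the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+c_1g_k'\delta_k,\qquad |g_{k+1}'\delta_k|\le c_2|g_k'\delta_k|. \tag{1}$$
A trial step size $t_k$ is tested first and is used if it satisfies (1). Otherwise any step size satisfying (1) may be used.

**E-Step.** With $\gamma_k=g_{k+1}-g_k$, set
$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k'B_k}{\delta_k'B_k\delta_k}+\frac{\gamma_k\gamma_k'}{\delta_k'\gamma_k}-(1-\lambda_k)(\delta_k'\gamma_k)\,\omega_k\omega_k', \tag{2}$$
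where $\omega_k=\gamma_k/(\delta_k'\gamma_k)-B_k\delta_k/(\delta_k'B_k\delta_k)$.

We assume $g_k\neq0$ for all $k$, since otherwise the run ends at $x_*$. Within one iteration we omit the subscript $k$ and write $+$ for $k+1$. A superscript $+$ denotes a positive part. Put
$$\nu=1-\lambda,\qquad a=\frac{\delta'\gamma}{\delta'B\delta},\qquad r=\frac{\gamma'B^{-1}\gamma}{\delta'\gamma}-a\ \ge0,\qquad m=1-\nu r. \tag{3}$$
The usual Broyden parameter is $\phi=-\nu a$, and $B_+>0$ exactly when $m>0$. The BFGS update, $\lambda=1$, is denoted by $\hat B$. When $r=0$ all the updates (2) coincide. The *relative change* is
$$E=B^{-1/2}(B_+-B)B^{-1/2}. \tag{4}$$

We take $t_0=1$ and allow any $t_k\in[m_{k-1},1]$ for $k\ge1$. This includes unit trial steps. It also includes SQN, which fixes a safeguard $\epsilon\in(0,1)$ and uses
$$\lambda=\max\{0,\,1-(1-\epsilon)/r\},\qquad t_+=\frac{d'B_+d}{d'\hat Bd},\qquad d=B_+^{-1}g_+ .$$
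This $t_+$ is the step size that Liu and Vander Wiel derived from a Wishart model. Section 3.1 confirms that it lies in $[m,1]$.

### 1.2 Preview of the results

Theorem 1 solves the least relative change problem in every Schatten norm with $1<p<\infty$. The case $p=2$ contains the theorem of Liu and Vander Wiel.

Theorem 2 is the main result. Under Assumption A it gives $\sum_k\|E_k\|_F^2<\infty$ and Q-superlinear convergence for two classes of updates, both containing SQN:

- positive definite Broyden updates with $1-1/c_2<\lambda_*\le\lambda_k\le1$ for a constant $\lambda_*$;
- least-change updates with $1<p\le2$, constrained to lie between $\epsilon\hat B$ and $\hat B$.

Theorem 3 adds an explicit global rate when $0\le\lambda_k\le1$, with constants independent of the safeguard.

Theorem 4 gives runs with unit trial steps that converge only linearly, for every $\lambda\le1-1/c_2$ and, when the safeguard is small, for every $p>2$. Thus $\lambda=0$ is the smallest nominal parameter that is safe for all Wolfe constants, and $p=2$ is the largest safe exponent.

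Section 2 reviews earlier work. Sections 3 to 6 prove the four theorems in order, and Section 7 discusses their limits. The supporting propositions are proved in the Appendix.

## 2 Least Change and Convergence

### 2.1 Historical developments

Greenstadt (1970) and Goldfarb (1970) derived updates by minimizing weighted Frobenius norms, and SQN is dual to one of Greenstadt's updates. Dennis and Wolkowicz (1993) and Wolkowicz and Zhao (1995) studied measures of change built from the eigenvalues of the scaled update. Theorem 1 belongs to this line of work. A least-change property does not by itself ensure convergence. The DFP update has one, yet Liu, Wang, Wen, Yuan and Zhang (2026) showed that it can fail under (1) on a strongly convex function with a Hölder continuous Hessian.

Powell (1976) proved global and superlinear convergence of BFGS with Wolfe line searches on convex problems. Byrd, Nocedal and Yuan (1987) extended this to $0\le\phi<1$. Explicit rates were obtained locally for the convex class by Rodomanov and Nesterov (2021), and globally for BFGS by Rodomanov (2024) and by Jin, Jiang and Mokhtari (2024).

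Less is known for $\phi<0$. The theory of Stachurski (1981) for bounded parameters is local. Zhang and Tewarson (1988) proved global linear convergence when $m_k$ is bounded away from zero, which covers SQN. The work closest to ours is that of Byrd, Liu and Nocedal (1992). They showed that superlinear convergence severely restricts negative parameters, and gave sufficient conditions such as summability of the ratios of $\phi_k$ to the value that makes the update singular. That ratio is $1-m_k$. For SQN it equals $\min\{r_k,1-\epsilon\}$, so its summability is a hypothesis about the run. In Theorem 2 it is a conclusion. To our knowledge, neither superlinear convergence of SQN from an arbitrary start nor the threshold $1-1/c_2$ has been established before.

### 2.2 Using two consecutive gradients

We use the trace and log-determinant function of Byrd and Nocedal (1989) and the interlacing argument of Fletcher (1970). The acceptance of trial steps follows the reasoning of Dennis and Moré (1974). Counting the exceptional iterations to obtain a rate follows Rodomanov (2024) and Jin, Jiang and Mokhtari (2024).

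The difficulty with $\phi<0$ is that each update loses a factor $m$ in the determinant compared with BFGS. We recover this loss from the next iteration. The next gradient lies in the plane of $\gamma$ and $\omega$, and its position there is controlled by the curvature condition in (1). This gives exact identities linking $m$ to the next search direction.

## 3 Least Relative Change in Other Norms

### 3.1 Canonical coordinates

We use the coordinates of Liu and Vander Wiel. Let $U$ be orthogonal with first column $B^{1/2}\delta/\|B^{1/2}\delta\|$. A symmetric $B_+$ satisfies $B_+\delta=\gamma$ exactly when
$$U'B^{-1/2}B_+B^{-1/2}U=\begin{bmatrix}a&b'\\ b&\Phi+bb'/a\end{bmatrix},\qquad \begin{bmatrix}a\\ b\end{bmatrix}=\frac{U'B^{-1/2}\gamma}{(\delta'B\delta)^{1/2}}, \tag{5}$$
for some symmetric $\Phi$. Here $b'b=ar$. Proposition 2 of their 2004 paper states that the update (2) corresponds to $\Phi=I-\nu bb'/a$. One eigenvalue of this matrix is $m$ and the others are $1$.

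A congruence that does not depend on $\Phi$ reduces (5) to $\operatorname{diag}(a,\Phi)$. Hence a Broyden update has
$$\det B_+=am\det B,$$
and $m\hat B\le B_+\le\hat B$ when $\lambda\le1$. In particular, the SQN trial step lies in $[m,1]$.

### 3.2 The least-change update

Fix $0\le\epsilon<1\le\Lambda\le\infty$ and consider the problem
$$\text{minimize }\|E\|\quad\text{subject to}\quad B_+=B_+',\quad B_+\delta=\gamma,\quad \epsilon\hat B\le B_+\le\Lambda\hat B. \tag{6}$$
The Schatten $p$-norm is the $\ell_p$ norm of the singular values. For $1<p<\infty$ and $0<\tau<1$, define
$$\beta(\tau)=\frac{(1+\tau)\tau^{(p-1)/2}}{1-\tau^p},\qquad \theta(\tau)=\frac{\tau-\tau^{p-1}}{1-\tau^p}.$$
The function $\beta$ increases strictly from $0$ to $\infty$.

**Theorem 1 (Least Relative Change)** *Let $B>0$ and $\delta'\gamma>0$. For every norm that depends only on singular values, problem (6) is solved by a Broyden update. For the Schatten $p$-norm, $1<p<\infty$, the solution is unique. It is $\hat B$ if $r=0$. Otherwise it has $\lambda=1-(1-m)/r$, where*
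$$m=\min\bigl\{\Lambda,\ \max\{\epsilon,\ 1-r-\theta\cdot(a-1)\}\bigr\}. \tag{7}$$
*Here $\theta=\theta(\tau)$ at the root of $\beta(\tau)=\|b\|/|a-1|$, and $\theta=0$ if $a=1$.*

*Proof.* The matrix inequalities in (6) say that $\epsilon I\le\Phi\le\Lambda I$. The feasible set is closed, convex and nonempty, so a minimizer exists. For the Schatten norms it is unique by strict convexity. We use the fact that replacing a matrix by a leading principal block, padded with zeros, increases none of its singular values and hence none of the norms considered. If $b=0$, this shows that $\Phi=I$ is optimal.

If $b\ne0$, choose $U$ so that $b=(\|b\|,0,\dots,0)'$. Given a feasible $\Phi$, put $m=\Phi_{11}$. Then $\operatorname{diag}(m,1,\dots,1)$ is feasible and corresponds to a Broyden update. Substituting it for $\Phi$ replaces $U'EU$ by its leading block
$$N(z)=\begin{bmatrix}a-1&\|b\|\\ \|b\|&z\end{bmatrix},\qquad z=m-1+r .$$
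This proves the first assertion.

It remains to minimize the convex function $\operatorname{tr}|N(z)|^p$ over an interval, so it suffices to show that its unconstrained minimizer is $z=-\theta\cdot(a-1)$. Changing the signs of both $a-1$ and $z$ preserves the singular values. This settles $a=1$ and lets us assume $a>1$.

Put $j=\tau^{(p-1)/2}$, $y_1=(1,j)'$ and $y_2=(-j,1)'$. Then
$$y_1y_1'-\tau y_2y_2'=(1-\tau^p)\begin{bmatrix}1&\beta\\ \beta&-\theta\end{bmatrix},$$
which is a positive multiple of $N(z)$ at $z=-\theta\cdot(a-1)$. The derivative of $\operatorname{tr}|N(z)|^p$ is $p$ times the $(2,2)$ entry of $\operatorname{sign}(N)|N|^{p-1}$. Since $y_1$ and $y_2$ are orthogonal and of equal length, that entry is proportional to $j^2-\tau^{p-1}=0$. $\square$

For $p=2$ we have $\theta=0$. Then $\epsilon=0$, $\Lambda=\infty$ gives the theorem of Liu and Vander Wiel, and $\epsilon>0$ gives exactly the safeguarded SQN update, for any $\Lambda$.

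For $p\le2$ we have $-1\le\theta\le0$, because $1+\theta=(1+\tau)(1-\tau^{p-1})/(1-\tau^p)$. With $\Lambda=1$, formula (7) then gives
$$\epsilon\le m\le1,\qquad 1-m\le r+(1-a)^+. \tag{8}$$

## 4 Total Change Along a Run

### 4.1 Linking consecutive iterations

Put $H=B^{-1}$ and
$$u=\frac{\delta}{\sqrt{\delta'\gamma}},\quad v=\frac{\gamma}{\sqrt{\delta'\gamma}},\quad w=\sqrt{\delta'\gamma}\,\omega,\quad \sigma=\frac{g_+'\delta}{g'\delta},\quad \Delta=(g'u)^2 .$$
Then $u'v=1$, $u'w=0$ and $|\sigma|\le c_2$. Define also
$$K=H-\frac{\delta\delta'}{\delta'B\delta}\ \ge0,\qquad P=I-uv',\qquad h=PKw,$$
$$q=\frac{g'g}{g'Hg},\qquad S=\operatorname{tr}B-q,\qquad J=\log\frac{\det B}{q}.$$

**Proposition 1 (Consecutive Iterations)** *If $m>0$, then $w'Kw=v'Kv=r$, $v'h=0$, and*
$$g=-\sqrt\Delta\,(v-w),\qquad Hg=-\sqrt\Delta\,au,\qquad q=\|v-w\|^2/a, \tag{9}$$
$$\hat B^{-1}=PKP'+uu',\qquad H_+=\hat B^{-1}+\nu hh'/m, \tag{10}$$
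$$H_+g_+=-\sqrt\Delta\,(\sigma u-h/m),\qquad g_+'H_+g_+=\Delta(\sigma^2+r/m), \tag{11}$$
$$q_+\,r/m=\|\sigma v-w\|^2-\sigma^2q_+, \tag{12}$$
$$S_+-S=\|v\|^2-\nu\|w\|^2-q_+,\qquad J_+-J=\log\|v-w\|^2-\log(q_+/m). \tag{13}$$

The proof is in Appendix A.

Let $\ell(t)=t-1-\log t\ge0$, and let $\psi(B)=\operatorname{tr}B-\log\det B-n$ be the sum of $\ell$ over the eigenvalues of $B$. Since $\ell$ is convex and $q$ lies between the extreme eigenvalues,
$$0\le\psi(B)-\ell(q)=S-J-(n-1)\le\psi(B). \tag{14}$$

### 4.2 Three preliminary estimates

Throughout this subsection Assumption A holds, $\lambda_k\le1$ and $m_k>0$. Put
$$\kappa=L/\mu,\qquad F_k=2[f(x_k)-f(x_*)],\qquad \eta_k=M\mu^{-3/2}\sqrt{F_k},\qquad \Gamma=\sum_{k\ge0}\eta_k .$$
The first estimate is a quantitative form of the usual linear convergence argument.

**Proposition 2 (Hessian Variation)** *Suppose that either $\nu_k\le\bar\nu$ for all $k$, with $\bar\nu\ge1$, or $m_k\ge\epsilon>0$ for all $k$. Put $D=2\bar\nu$ or $D=1/\epsilon$, respectively. Then*
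$$\Gamma\le\eta_0\left[1+\psi(B_0/L)+\frac{e^2D\kappa}{c_1(1-c_2)}\right].$$

The proof is in Appendix B.

On the convex set $\mathcal L_k=\{x:f(x)\le f(x_k)\}$ we have $\|x-x_*\|^2\le F_k/\mu$, so $\|G(x)-G_*\|\le\mu\eta_k$. Hence each of $G(x)$ and $G_*$ is at most $1+\eta_k$ times the other.

We now pass to *normalized coordinates*, in which $G_*=I$, keeping the numbers $\eta_k$ as defined. The algorithm commutes with this linear change of variables. The scalars $a,r,m,\sigma,F$ and the eigenvalues of $E$ are unaffected. In these coordinates
$$(1+\eta_k)^{-1}I\le G(x)\le(1+\eta_k)I\qquad(x\in\mathcal L_k). \tag{15}$$
The same bounds hold for $\bar G=\int_0^1G(x+t\delta)\,dt$, which satisfies $\bar Gu=v$ and $u'\bar Gu=1$. Diagonalizing $\bar G$ gives
$$\|u\|^2\le1+\eta,\qquad \|v\|^2\le1+\eta,\qquad \|v-u\|\le\eta. \tag{16}$$
Put $T=\|w\|^2$. For real $t$ we have $(tv-w)'\bar G^{-1}(tv-w)=t^2+w'\bar G^{-1}w$, and so
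$$(1+\eta)^{-2}(t^2+T)\le\|tv-w\|^2\le(1+\eta)^2(t^2+T). \tag{17}$$

Let $\pi(A)$ be the sum of the positive eigenvalues of a symmetric matrix $A$.

**Proposition 3 (Overestimated Curvature)** *In normalized coordinates, for every $k$,*
$$\pi(B_k-I)+\sum_{j<k}(q_j-1)^+\le\pi(B_0-I)+2\Gamma,\qquad (1-a_k)^+\le(q_k-1)^++\eta_k .$$

**Proposition 4 (Trial Steps)** *In normalized coordinates, let $\zeta_k=|t_ka_k-1|+\sqrt{T_k}+\eta_k$. There is a constant $C$, depending only on $c_1$ and $c_2$, such that $F_{k+1}/F_k$ and the indicator that $t_k$ is rejected are both at most $C\min\{1,\zeta_k^2\}$.*

The proofs are in Appendices C and D.

### 4.3 The main theorem

**Theorem 2 (Finite Total Change)** *Let Assumption A hold and let $B_0>0$ be arbitrary. Suppose that the generic algorithm uses one of the following:*

*(a) positive definite updates (2) with $\lambda_*\le\lambda_k\le1$, for a constant $\lambda_*>1-1/c_2$;*

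*(b) the solution of (6) in a Schatten norm with $1<p\le2$, where $\epsilon>0$ and $\Lambda=1$.*

*Then*
$$\sum_k\bigl[r_k+|a_k-1|+(1-m_k)\bigr]<\infty,\qquad \sum_k\|E_k\|_F^2<\infty. \tag{18}$$
*Moreover, all but finitely many trial steps are accepted, and*
$$\sum_k\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}<\infty .$$
*In particular, SQN converges Q-superlinearly.*

*Proof.* Put $\bar\nu=\max\{1,1-\lambda_*\}$ in case (a) and $\bar\nu=1$ in case (b). In both cases $\chi=1-c_2\bar\nu$ is positive. We work in normalized coordinates. By Propositions 2 and 3, $B_k$ is bounded and the sequences $\eta_k$ and $(1-a_k)^+$ are summable.

*An identity for the inverse estimate.* With $d=H_+g_+$, define
$$R=\operatorname{tr}(\bar GK),\qquad \tilde R=\operatorname{tr}(\bar GK_+),\qquad \tilde a=\frac{d'\bar Gd}{d'B_+d}.$$
Thus $\tilde R$ and $\tilde a$ are $R_+$ and $a_+$ computed with $\bar G$ in place of $\bar G_+$. Since $P'\bar GP=\bar G-vv'$, equation (10) gives
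$$\operatorname{tr}(\bar G\hat B^{-1})=R+1-r,\qquad \tilde R=R+1-r+\nu\,h'\bar Gh/m-\tilde a. \tag{19}$$
Since $u'\bar Gh=v'h=0$, equation (11) gives $\tilde a(\sigma^2+r/m)=\sigma^2+h'\bar Gh/m^2$. Equivalently,
$$h'\bar Gh/m=r\tilde a+\sigma^2m(\tilde a-1). \tag{20}$$
Substituting (20) in (19) yields
$$R-\tilde R=r+(m\tilde a-1)-\nu\sigma^2m(\tilde a-1).$$
Now use $\log(m\tilde a)\le m\tilde a-1=m(\tilde a-1)-\nu r$ to obtain
$$R-\tilde R-(1-c_2)\log(m\tilde a)\ \ge\ (1-c_2\nu)\,r+(c_2-\nu\sigma^2)\,m(\tilde a-1). \tag{21}$$
Both coefficients on the right are positive when $c_2\nu<1$. This is the source of the threshold.

*A potential function.* Define
$$V=R+(1-c_2)\log(a\det B)+C_0 .$$
We have $a\det B=1/\det\hat B^{-1}$, and (19) gives $R\ge(1+\eta_0)^{-1}\operatorname{tr}\hat B^{-1}-1$. Considering each eigenvalue of $\hat B^{-1}$ separately shows that $R/2+(1-c_2)\log(a\det B)$ is bounded below uniformly in $k$. We can therefore choose the constant $C_0$ so that $V\ge(1+R)/2$ at every iteration.

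By (15), $\bar G\ge e^{-2\eta}\bar G_+$. Hence
$$\tilde R\ge(1-2\eta)R_+,\qquad \tilde a\ge e^{-2\eta}a_+,\qquad (1-\tilde a)^+\le(1-a_+)^++2\eta. \tag{22}$$
Also $V_+-V=R_+-R+(1-c_2)\log(ma_+)$. Write $W$ for the right side of (21). Then
$$V_+-V\le2\eta(R_++1)-W\le4\eta V_+-W. \tag{23}$$

*A lower bound for $W$.* Let $\nu^\circ=\min\{\nu,\bar\nu\}$. Then $1-c_2\nu^\circ\ge\chi$ and $c_2\chi\le c_2-\nu^\circ\sigma^2\le1$. Since $0<m\le1$,
$$W\ge c_2\chi\bigl[r+m(\tilde a-1)^+\bigr]-(1-\tilde a)^+-(\nu-\nu^\circ)\bigl[c_2r+\sigma^2m(\tilde a-1)\bigr]. \tag{24}$$
The last term vanishes in case (a). In case (b), inequality (8) gives $(\nu-\nu^\circ)r\le(1-a)^+$, and (20) gives
$$\sigma^2m(\tilde a-1)\le\frac{h'\bar Gh}{m}\le\frac{w'K\bar GKw}{\epsilon}\le\frac{(w'Kw)\operatorname{tr}(\bar GK)}{\epsilon}=\frac{rR}{\epsilon}.$$
So the last term subtracted in (24) is at most $(1-a)^+(1+R)/\epsilon\le2(1-a)^+V/\epsilon$.

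*Summation.* Combining (22)–(24) and using $V\ge1/2$, we find a summable sequence $\xi_k\ge0$ such that
$$(1-4\eta_k)V_{k+1}+c_2\chi\bigl[r_k+m_k(\tilde a_k-1)^+\bigr]\le(1+\xi_k)V_k .$$
Since $\eta_k$ and $\xi_k$ are summable, $V_k$ is bounded. Summing the inequality then shows that $r_k$ and $m_k(\tilde a_k-1)^+$ are summable.

In both cases $1-m_k\le\bar\nu r_k+(1-a_k)^+$, so $1-m_k$ is summable and $m_k\to1$. By (22), $(a_k-1)^+$ is summable as well. The canonical form gives
$$\|E\|_F^2=(a-1)^2+2ar+(m-1+r)^2, \tag{25}$$
and (18) follows.

Finally, $T_k\le\|B_k\|\,w_k'H_kw_k=\|B_k\|r_k$ and $0\le1-t_k\le1-m_{k-1}$. Hence $\sum\zeta_k^2<\infty$. By Proposition 4, only finitely many trial steps are rejected and $\sum F_{k+1}/F_k<\infty$. The last assertion follows because $F_k$ lies between fixed positive multiples of $\|x_k-x_*\|^2$. $\square$

The proof of (18) does not use the trial steps, so (18) holds for arbitrary step sizes satisfying (1).

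## 5 An Explicit Rate for SQN

When $\lambda_k\ge0$, a second argument controls the constants. Let $\rho_1,\dots,\rho_n$ be the eigenvalues of $G_*^{-1}B_0$. In the original coordinates, put
$$\Omega=\sum_i\max\{\rho_i-1,\,-\log\rho_i\},\qquad Q=1+\Omega+\eta_0\bigl[\kappa+\psi(B_0/L)\bigr].$$

**Theorem 3 (Global Rate)** *Let Assumption A hold, and let the generic algorithm use positive definite updates with $0\le\lambda_k\le1$. There is a constant $C$, depending only on $c_1$ and $c_2$, such that at most $CQ$ trial steps are rejected, $\sum_k\min\{1,\|E_k\|_F^2\}\le CQ$, and*
$$\frac{f(x_k)-f(x_*)}{f(x_0)-f(x_*)}\le\left(\frac{CQ}{k}\right)^k\qquad(k\ge1).$$
*In particular, these bounds hold for SQN with any $\epsilon\in(0,1)$.*

*Proof.* We use normalized coordinates and let $C$ change from line to line. Put $Q_0=\Omega+\Gamma$. Proposition 2 with $D=2$ gives $1+Q_0\le CQ$.

Let $y=1-q_+<1$. For $\nu\le\alpha\le1$, the identity $1/m=1+\nu r/m$ together with (12) and (17) gives
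$$\frac{q_+}{m}\le q_+\Bigl(1+\frac{\alpha r}{m}\Bigr)=(1-\alpha\sigma^2)q_++\alpha\|\sigma v-w\|^2\le(1+\eta)^2Z(\alpha), \tag{26}$$
where $Z(\alpha)=1+\alpha T-(1-\alpha\sigma^2)y$. By (13) and (17),
$$J_+-J\ge\log(1+T)-\log Z(\alpha)-4\eta .$$
We apply this twice, each time with $\log t\le t-1$. Taking $\alpha=1$ gives
$$J_+-J\ge\frac{(1-\sigma^2)\,y}{1+T}-4\eta. \tag{27}$$
Taking $\alpha=\nu$, and using $S_+-S\le\eta+y-\nu T$ from (13) and (16), gives
$$(S_+-J_+)-(S-J)\le c_2^2\,y^+-\log(1+T)+5\eta. \tag{28}$$

We sum these over $0\le k<N$. Both $\pi(B_0-I)$ and $\psi(B_0)$ are at most $\Omega$. Since $q$ lies between the extreme eigenvalues of $B$, we have $-J_0\le\Omega$ and $J_N\le\pi(B_N-I)$. Proposition 3 bounds each of $\pi(B_N-I)$ and $\sum(-y_k)^+$ by $2Q_0$. Thus (27), and (28) with (14), yield
$$(1-c_2^2)\sum\frac{y_k^+}{1+T_k}\le8Q_0,\qquad \sum\log(1+T_k)\le5Q_0+c_2^2\sum y_k^+ .$$
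Because $y<1$,
$$y^+\le\frac{y^+}{1+T}+\frac{T}{1+T}\le\frac{y^+}{1+T}+\log(1+T).$$
These three inequalities give $\sum y_k^+\le13Q_0/(1-c_2^2)^2$. Letting $N\to\infty$,
$$\sum_{k\ge0}\bigl[|y_k|+\log(1+T_k)\bigr]\le CQ_0. \tag{29}$$

For $k\ge1$ put $\xi_k=T_{k-1}+T_k+|y_{k-1}|+\eta_{k-1}$. Then $\sum\min\{1,\xi_k\}\le CQ_0$. If $\xi_k\le1/2$, then (9) and (17) give $a_k=1+O(\xi_k)$, and (26) with $\alpha=1$ gives
$$0\le1-t_k\le1-m_{k-1}\le r_{k-1}\le r_{k-1}/m_{k-1}=O(\xi_k),$$
with absolute implied constants. So $\zeta_k^2=O(\xi_k)$. If also $\xi_{k+1}\le1/2$, then (25) gives $\|E_k\|_F^2=O(\xi_k+\xi_{k+1})$.

It follows that $\sum\min\{1,\zeta_k^2\}$ and $\sum\min\{1,\|E_k\|_F^2\}$ are at most $CQ$. By Proposition 4, so are the number of rejections and $\sum F_{k+1}/F_k$. The rate follows from the arithmetic–geometric mean inequality applied to the first $k$ ratios $F_{j+1}/F_j$. $\square$

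For $B_0=LI$ we have $Q\le1+(n+\eta_0)\kappa$. For $B_0=\mu I$ we have $Q\le1+(1+\eta_0)n\log\kappa+\eta_0\kappa$. These are the orders that Jin, Jiang and Mokhtari (2024, Table 1) obtain for BFGS, where the weak Wolfe conditions suffice.

## 6 A Test Function for Sharpness

One quadratic shows that neither the bound on $\lambda$ nor the bound on $p$ in Theorem 2 can be relaxed.

**Theorem 4 (Exact Thresholds)** *Let $f(x)=x'x/2$ on $\mathbb R^2$, and let $c_1,c_2$ be as in Section 1.1. Consider either*

*(a) the update (2) with a constant $\lambda\le1-1/c_2$, or*

*(b) the solution of (6) in a Schatten norm with $2<p<\infty$, with any $\Lambda\ge1$ and with $\epsilon$ below a positive bound depending on $p$ and $c_2$.*

*Then there is a run of the generic algorithm, with unit trial steps and positive definite $B_k$, in which $f(x_{k+1})/f(x_k)$ and $\|E_k\|_F$ are positive constants. In case (a) the run has $m_k\ge1/2$. If also $2c_1+c_2\le1$, it can be chosen so that every unit step is accepted.*

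*Proof.* For $\alpha>1$ and $0<\bar\sigma<1$, put $\xi=\alpha+\bar\sigma$ and $T_*=\bar\sigma(\alpha-1)/\xi$. Say that $(x,B)$ is in *state* $(\alpha,\bar\sigma)$ if, in some orthonormal basis, $H=\operatorname{diag}(1,\xi)$ and $x$ is a nonzero multiple of $(\bar\sigma,\sqrt{T_*})'$. In this state $g=x$, and direct calculation gives
$$g'g\ :\ g'Hg\ :\ g'H^2g\ =\ \frac{1+\bar\sigma}{\xi}\ :\ 1\ :\ \alpha .$$
Here $u=v$ is a unit vector orthogonal to $w$. Whatever the step size, $a=g'H^2g/g'Hg=\alpha$. By (9), $1+T=aq=\alpha(1+\bar\sigma)/\xi$, so $T=T_*$. In two dimensions $w'Hw=T\,u'Bu/\det B$, and hence
$$r=T\xi/\alpha=\bar\sigma(1-1/\alpha).$$

Suppose that the step has $|\sigma|=\bar\sigma$ and the update has $m=1/\alpha$. Then $\det B_+=\det B$ and $B_+u=u$. Also $x_+=g_+=-\sqrt\Delta(\sigma u-w)$. So $(x_+,B_+)$ is in the same state, with respect to a basis along $u$ and $w$, and
$$\frac{f(x_+)}{f(x)}=\frac{\bar\sigma^2+T_*}{1+T_*}=\frac{\bar\sigma(\alpha+\bar\sigma-1)}{\alpha}.$$
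By (25), $\|E\|_F$ is a positive number determined by the state. It remains to choose the state so that such a step and such an update occur.

The step size $s$ gives $\sigma=1-s\alpha$, and (1) becomes $(1+\sigma)/2\ge c_1$ and $|\sigma|\le c_2$. If $\alpha\ge2$ and $\bar\sigma\le c_2$, the unit step is therefore rejected, while $s=(1-\bar\sigma)/\alpha$ satisfies (1) with $\sigma=\bar\sigma$.

In case (a), take $\bar\sigma=1/\nu\le c_2$. Then $m=1-\nu r=1/\alpha$ for every $\alpha$, so $\alpha=2$ gives the required run. If $2c_1+c_2\le1$, take $\alpha=1+\bar\sigma$ instead. The unit step then has $\sigma=-\bar\sigma$ and satisfies (1).

In case (b), let $\beta=\beta(\tau)$ and $\theta=\theta(\tau)$, and put
$$\alpha=\frac{1+\beta^2}{\theta+\beta^2},\qquad \bar\sigma=\beta^2(\alpha-1).$$
As $\tau\to0$ we have $\theta\sim\tau$ and $\beta^2\sim\tau^{p-1}$. Since $p>2$, it follows that $\alpha\to\infty$ and $\bar\sigma\to0$. Fix $\tau$ with $\alpha\ge2$ and $\bar\sigma\le c_2$.

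In this state $\|b\|^2=ar=\beta^2(a-1)^2$, so $\tau$ is the root used in Theorem 1. Since $\bar\sigma+\theta\alpha=1$,
$$1-r-\theta\cdot(a-1)=1-\frac{\alpha-1}{\alpha}\,(\bar\sigma+\theta\alpha)=\frac1\alpha .$$
Thus (7) gives $m=1/\alpha$ whenever $\epsilon\le1/\alpha$. $\square$

For example, take $\lambda=-1$, $x_0=(\sqrt2,1)'$ and $B_0=\operatorname{diag}(1,1/2)$, with $(c_1,c_2)=(10^{-4},0.9)$. Every unit step is accepted, and $f(x_k)=3^{-k}f(x_0)$ for all $k$. For these common constants the threshold is $\lambda=-1/9$. The examples extend to every $n\ge2$ by padding $x_0$ with zeros and $B_0$ with an identity block.

## 7 Discussion

### 7.1 Why the boundary is at SQN

The quantity $e^J$ is the determinant of $B$ restricted to the hyperplane orthogonal to the gradient. By (5), a Broyden update multiplies the determinant on that hyperplane by $1+\lambda r$. The value $\lambda=0$ is therefore the smallest that never reduces it.

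The hyperplane then turns with the gradient. On a quadratic, (27) shows that for $0\le\lambda\le1$ the net effect is a gain whenever $q_+<1$, that is, whenever curvature is underestimated along the new gradient. In the runs of Section 6, the loss caused by $\lambda<0$ cancels the gain exactly. This gives a meaning over many iterations to the accuracy preservation that Liu and Vander Wiel identified in one.

### 7.2 Possible extensions

The runs in Theorem 4 use unit trial steps. We do not know whether the Wishart trial step restores superlinear convergence below the threshold. For $p<2$ we have treated only updates that do not exceed BFGS, a constraint that is inactive for $p=2$. Finally, Theorem 3 gives SQN a guarantee of the same order as the one cited for BFGS, but it does not prove the advantage over BFGS seen in experiments.

## Appendix: Proofs of the Propositions

### A. Proof of Proposition 1

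The definitions give $u'Bu=1/a$, $K=H-auu'$ and $v-w=aBu$. The gradient $g$ is parallel to $Bu$ and $g'u=-\sqrt\Delta$, which proves (9). Since $g_+-g$ is parallel to $v$ and $g_+'u=\sigma g'u$,
$$g_+=-\sqrt\Delta\,(\sigma v-w).$$
Next, $K(v-w)=aKBu=0$, so $w'Kw=v'Kv=v'Hv-a=r$. Also $Pu=0$, $v'P=0$ and $P'w=w$. Hence $v'h=0$ and $w'h=r$.

The standard inverse BFGS formula is $\hat B^{-1}=PHP'+uu'$. This equals $PKP'+uu'$, and so $\hat B^{-1}w=h$. The Sherman–Morrison formula applied to $B_+=\hat B-\nu ww'$ completes (10). It follows that $H_+v=u$ and $H_+w=h/m$. This gives (11), and (12) is then the definition of $q_+$.

Finally, $B_+=B-gg'/(g'Hg)+vv'-\nu ww'$. Taking traces gives the first part of (13). The second follows from $\det B_+=am\det B$ and (9). $\square$

### B. Proof of Proposition 2

We use the original coordinates, in which $\|v\|^2=\gamma'\gamma/(\delta'\gamma)\le L$. We claim that
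$$q_+/m\le D\,(L+q_++\nu\|w\|^2).$$
This is immediate if $m\ge\epsilon$. If $\nu\le\bar\nu$, it follows from (12), which gives
$$q_+/m=q_++\nu q_+r/m\le q_++2\nu(L+\|w\|^2).$$
Taking logarithms and using (13),
$$\log\frac{q_+}{mL}\le\log D+\frac{q_++\nu\|w\|^2}{L}\le\log(eD)+\frac{S-S_+}{L}.$$

Let $X=\psi(B/L)-\ell(q/L)$, which differs from $S/L-J$ by a constant. By (13),
$$\log(\|v-w\|^2/L)\le\log(eD)+X-X_+ .$$
Applying (14) to $B/L$ gives $0\le X\le\psi(B/L)$. So for $k\ge\max\{1,\psi(B_0/L)\}$, the geometric mean of $\|v_j-w_j\|^2$ over $j<k$ is at most $e^2DL$.

Now $-g'\delta=(1-\sigma)\Delta$ and $\|g\|^2\ge\mu F$. Hence (1) and (9) give
$$F-F_+\ge2c_1(1-c_2)\Delta\ge\frac{2c_1(1-c_2)\mu F}{\|v-w\|^2}.$$
By $1-t\le e^{-t}$ and the arithmetic–geometric mean inequality, for the same $k$,
$$\sqrt{F_k/F_0}\le\exp\left(-\frac{c_1(1-c_2)\,k}{e^2D\kappa}\right).$$
There are at most $1+\psi(B_0/L)$ earlier indices, and $F_k\le F_0$ at each of them. Summing over $k$ proves the bound. $\square$

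### C. Proof of Proposition 3

Since $\pi(A)=\max\{\operatorname{tr}(XA):0\le X\le I\}$, the function $\pi$ is monotone and subadditive.

Let $B^\circ=B-gg'/(g'Hg)$. This matrix is positive semidefinite, and $B^\circ u=0$. Its eigenvalues $\rho_i^\circ$ interlace the eigenvalues $\rho_i$ of $B$. So the intervals $(\rho_i^\circ,\rho_i)$ are disjoint subsets of $(0,\infty)$, with total length $\operatorname{tr}B-\operatorname{tr}B^\circ=q$. The length of their part above $1$ is
$$\pi(B-I)-\pi(B^\circ-I)\ge(q-1)^+ .$$

Let $\hat u=u/\|u\|$. Adding $\hat u\hat u'$ to $B^\circ$ changes a zero eigenvalue to $1$ and leaves $\pi(B^\circ-I)$ unchanged. Since $B_+\le B^\circ+vv'$,
$$\pi(B_+-I)\le\pi(B-I)-(q-1)^++\pi(vv'-\hat u\hat u').$$
The matrix $vv'-\hat u\hat u'$ has eigenvalues $z_1\ge0\ge z_2$, and the rest are zero. By (16),
$$z_1+z_2=\|v\|^2-1\le\eta,\qquad z_1|z_2|=\|v\|^2-(v'\hat u)^2\le\|v-u\|^2\le\eta^2 .$$
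Thus $z_1\le2\eta$, and summation proves the first assertion.

For the second, the Cauchy–Schwarz inequality gives
$$q=\frac{\|Bu\|^2}{u'Bu}\ge\frac{u'Bu}{\|u\|^2}\ge\frac1{a(1+\eta)}.$$
Hence $1-a\le\log(1/a)\le(q-1)+\eta$. $\square$

### D. Proof of Proposition 4

Both quantities are at most $1$, so it suffices to treat $\zeta$ below a threshold depending only on $c_1$ and $c_2$. All implied constants below are absolute. The quantities $a,u,v,w$ refer to the step actually taken, and (9) holds whether or not that is the trial step. Thus
$$tHg-g=-\sqrt\Delta\,\bigl[(ta-1)u+(u-v)+w\bigr].$$
By (9), (16) and (17), this vector has norm $O(\zeta)\|g\|$.

Put $z=x-x_*$. By (15), $\|g-z\|\le\eta\|z\|$, and $F$ is within a factor $1+\eta$ of $\|z\|^2$. The trial point $\bar x=x-tHg$ therefore satisfies $\|\bar x-x_*\|=O(\zeta)\|z\|$.

Every boundary point of $\mathcal L_k$ has function value $f(x)$, so by (15) its distance from $x_*$ is at least $\|z\|/(1+\eta)$. Hence $\bar x\in\mathcal L_k$ for small $\zeta$. Applying (15) once more,
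$$f(\bar x)-f(x_*)=O(\zeta^2)F,\qquad g'(\bar x-x)=-(1+O(\zeta))F,\qquad g(\bar x)'(\bar x-x)=O(\zeta)F .$$
Since $f(x)-f(x_*)=F/2$, $c_1<1/2$ and $c_2>0$, both conditions in (1) hold at $\bar x$ when $\zeta$ is small enough. The trial step is then accepted, and $F_+/F=O(\zeta^2)$. $\square$

## References

1. BYRD, R. H., LIU, D. C. AND NOCEDAL, J. (1992). On the behavior of Broyden's class of quasi-Newton methods. *SIAM J. Optim.* **2**, 533–557.
2. BYRD, R. H. AND NOCEDAL, J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* **26**, 727–739.
3. BYRD, R. H., NOCEDAL, J. AND YUAN, Y. (1987). Global convergence of a class of quasi-Newton methods on convex problems. *SIAM J. Numer. Anal.* **24**, 1171–1190.
4. DENNIS, J. E. AND MORÉ, J. J. (1974). A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* **28**, 549–560.
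5. DENNIS, J. E. AND WOLKOWICZ, H. (1993). Sizing and least-change secant methods. *SIAM J. Numer. Anal.* **30**, 1291–1314.
6. FLETCHER, R. (1970). A new approach to variable metric algorithms. *Computer J.* **13**, 317–322.
7. GOLDFARB, D. (1970). A family of variable metric methods derived by variational means. *Math. Comp.* **24**, 23–26.
8. GREENSTADT, J. (1970). Variations on variable metric methods. *Math. Comp.* **24**, 1–22.
9. JIN, Q., JIANG, R. AND MOKHTARI, A. (2024). Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731.
10. LIU, B., WANG, Z., WEN, Z., YUAN, Y. AND ZHANG, L. (2026). On the nonconvergence of the DFP method. arXiv:2608.21708.
11. LIU, C. AND VANDER WIEL, S. (2004). Statistical quasi-Newton: a new look at least change. Manuscript, Bell Laboratories, July 23, 2004.
12. LIU, C. AND VANDER WIEL, S. A. (2007). Statistical quasi-Newton: a new look at least change. *SIAM J. Optim.* **18**, 1266–1285.
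13. POWELL, M. J. D. (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proceedings **9**, 53–72.
14. RODOMANOV, A. (2024). Global complexity analysis of BFGS. Preprint.
15. RODOMANOV, A. AND NESTEROV, Y. (2021). New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.* **188**, 744–769.
16. STACHURSKI, A. (1981). Superlinear convergence of Broyden's bounded θ-class of methods. *Math. Programming* **20**, 196–212.
17. WOLKOWICZ, H. AND ZHAO, Q. (1995). An all-inclusive efficient region of updates for least change secant methods. *SIAM J. Optim.* **5**, 172–191.
18. ZHANG, Y. AND TEWARSON, R. P. (1988). Quasi-Newton algorithms with updates from the preconvex part of Broyden's family. *IMA J. Numer. Anal.* **8**, 487–509.
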